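# The Bayesian committee machine and the degrees-of-freedom threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process regression on distributed data requires merging the posteriors of several agents. The Bayesian committee machine (BCM) does this at $q$ query points, by multiplying the local posteriors and dividing out the surplus copies of the prior. Tresp (2000) suggested that the rule is optimal once $q$ reaches the degrees of freedom $d$ of the regression. We determine in what sense this is true. For every kernel and design with $q>d$, we construct $q-1$ anchor points to be queried together with the test point. The mean squared error is then within a factor $1+d^2/(q-d)^2$ of the centralized one, for any number $M$ of agents and any partition of the data. For the queried values taken jointly, this excess is optimal up to a constant factor. We also find the worst-case overconfidence exactly: it is $M/(M-(M-1)\gamma)$ when $d/q\le\gamma\le1$. Finite-sample minimax optimality of the BCM follows. Examples show that the condition $q\ge d$ alone gives no accuracy guarantee, and that random queries can fail.

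## I. Introduction and related works

A Gaussian process (GP) is often fitted by several agents, each holding part of the data, either to save computation or because the data cannot be pooled. Their posteriors must then be fused. Common rules include products of experts, the Bayesian committee machine (BCM) [2], and its robust variants [3], [4].

A basic difficulty is that every local posterior contains the same prior. Wu, Imbiriba, Elvira and Closas [1] study this effect for a parameter given which the datasets are independent. The product of $M$ posteriors then carries the $M$-th power of the prior, and dividing by $M-1$ copies restores the exact posterior. They prove that the error of the uncorrected product grows with $M$.

The BCM applies this division to the function values at finitely many query points. The datasets are not independent given those values, so the correction is incomplete. Tresp [2] observed that the rule is exact when the queries determine a finite-dimensional model. For GPs he argued, heuristically and by experiment, that it suffices to have as many queries as effective degrees of freedom. We know of no proof or precise form of this claim.

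Existing theory for the BCM is mostly negative: with a single query it can be inconsistent [4], [5]. Optimal rates are known for other distributed schemes, which rescale the local prior or regularizer [6], [7], or partition the input space into regions [8]. The BCM is also a sparse GP approximation, known as PITC, or as FITC when each agent holds one observation [9]. Guarantees for sparse approximations exist for Nyström and variational predictors [10]–[13]. Those predictors weight the data differently from the BCM, and their analyses locate the required number of points only up to constants or logarithms.

In this paper we study the part of the prior that the queries leave undetermined. That part is still counted up to $M$ times, like the shared prior in [1], and its size controls the error of the BCM. The contributions are a guarantee for every $q>d$, uniform over kernels, designs and partitions, and lower bounds showing that the threshold is exactly $q=d$.

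Two tools in the upper bound are borrowed. Anchors are selected by the barrier method of Spielman and Srivastava [14]; related column selection bounds appear in [15], [16]. The error is compared with the optimum through the matrix Kantorovich inequality [17]. We prove the versions that we need.

Section II defines the fusion rules and Section III gives their Gaussian form. Section IV states the main results, Section V works through three examples, and Section VI concludes. Proofs are in the appendices.

## II. Fusion schemes with a shared process prior

Let $f$ be a centered GP with kernel $k$ on a set $\mathcal X$. We observe $y_i=f(x_i)+\xi_i$ for $i=1,\dots,N$, with independent noise $\xi_i\sim\mathcal N(0,\sigma^2)$. The inputs are fixed and may repeat. With $K=(k(x_i,x_j))_{ij}$, the degrees of freedom are

$$d=\operatorname{tr}K(K+\sigma^2I)^{-1}.$$

The data $\mathcal D$ are partitioned into $\mathcal D_1,\dots,\mathcal D_M$. Given a finite query set $U\subset\mathcal X$, let $\theta\sim\mathcal N(0,I)$ be orthonormal coordinates for the span of the variables $f(z)$, $z\in U$. Knowing $\theta$ is equivalent to knowing $f(U)$.

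| Notation | Meaning |
|---|---|
| $M,\ q,\ d$ | Number of agents, number of queries, degrees of freedom |
| $Z\subseteq U$ | Anchor set and query set |
| $C$ | Centralized posterior covariance of $\theta$ |
| $\widetilde C$ | Covariance reported by the BCM |
| $V$ | Actual mean squared error matrix of the BCM mean |

**Centralized rule.** The benchmark is $p(\theta\mid\mathcal D)$. Its mean has the smallest error matrix, so $C\preceq V$.

**BCM rule.** Each agent sends its posterior for $\theta$, and the fusion node forms

$$\widetilde p(\theta\mid\mathcal D)\propto\frac{\prod_{m=1}^Mp(\theta\mid\mathcal D_m)}{p(\theta)^{M-1}}.\tag{1}$$

For a linear functional $s=a^\top\theta$ of the queried values, write $V(s)=a^\top Va$, and similarly $C(s)$ and $\widetilde C(s)$. The ratio $V(s)/C(s)$ measures loss of accuracy. The ratio $V(s)/\widetilde C(s)$ measures overconfidence.

## III. Fusion of Gaussian process estimators

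Let $R=\sigma^{-2}\operatorname{Cov}\big((f(x_i))_{i\le N}\mid f(U)\big)$ be the normalized residual covariance. Then

$$y/\sigma=A\theta+e,\qquad e\sim\mathcal N(0,S),\qquad S=I+R,$$

where $e$ is independent of $\theta$ and $K/\sigma^2=AA^\top+R$.

**Centralized rule.** The posterior covariance is

$$C=(I+A^\top S^{-1}A)^{-1}.\tag{2}$$

**BCM rule.** Let $B$ be the block-diagonal part of $R$ for the partition, and put $D=I+B$. Adding the local natural parameters as in (1) gives

$$\widetilde C=(I+A^\top D^{-1}A)^{-1},\qquad\widetilde\theta=\widetilde CA^\top D^{-1}y/\sigma.\tag{3}$$

Since $\widetilde\theta-\theta=\widetilde C(A^\top D^{-1}e-\theta)$,

$$V=\widetilde C\,(I+A^\top D^{-1}SD^{-1}A)\,\widetilde C.\tag{4}$$

The link with [1] is exact when all agents observe the same $n$ inputs. Take $\sigma^2=M$, so that their averaged data have unit noise. Write the function values at these inputs as $A_0\theta+r$, with $r\sim\mathcal N(0,R_0)$. Then

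$$C^{-1}=I+A_0^\top(I+R_0)^{-1}A_0,\qquad\widetilde C^{-1}=I+A_0^\top(I+R_0/M)^{-1}A_0.\tag{5}$$

The law $\mathcal N(0,R_0/M)$ is the normalized $M$-th power of the residual prior. The BCM thus counts the prior of $\theta$ once and the prior of $r$ exactly $M$ times.

## IV. Analysis of the BCM fusion strategy

For $0<\gamma<1$ define

$$\varepsilon=\frac{\gamma}{1-\gamma},\qquad\varepsilon_M=\Big(1-\frac1M\Big)\varepsilon,\qquad\kappa_M=\frac{1+\varepsilon}{1+\varepsilon/M}=\frac{M}{M-(M-1)\gamma}.$$

**Theorem 1.** *Let $q$ be a positive integer with $d\le\gamma q$. There is a set $Z$ of at most $q-1$ training inputs, computed greedily from $K$ and $\sigma^2$, such that for every $M$, every partition and every finite $U\supseteq Z$,*

$$V\preceq(1+\varepsilon_M^2)\,C,\tag{6}$$

$$(1+\varepsilon_M)^{-1}\widetilde C\preceq C\preceq V\preceq\kappa_M\widetilde C,\tag{7}$$

$$\mathbb E\,\mathrm{KL}\big(p(\theta\mid\mathcal D)\,\|\,\widetilde p(\theta\mid\mathcal D)\big)\le|U|\,\varepsilon_M^2/2.\tag{8}$$

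*For an arbitrary query set, $V\preceq M\widetilde C$.*

*Proof.* See Appendices A and B. ∎

The next result treats $f$ as a fixed function. Let $\mathbb E_f$ denote expectation over the noise, and let $\mathcal H$ be the reproducing kernel Hilbert space of $k$.

**Theorem 2.** *Take $Z$ from Theorem 1 and any partition.*

*(a) For $x\in\mathcal X$, let $\widetilde f(x)$ be the BCM mean with $U=Z\cup\{x\}$. Then*

$$\sup_{\|f\|_{\mathcal H}\le1}\mathbb E_f(\widetilde f(x)-f(x))^2\le\tfrac54(1+\varepsilon^2)\,\inf_{T}\sup_{\|f\|_{\mathcal H}\le1}\mathbb E_f(T(y)-f(x))^2,$$

*where the infimum is over all centralized estimators.*

*(b) For $U\supseteq Z$, let $\widetilde{\mathbf f}=\sigma A\widetilde\theta$ be the PITC fitted values, and let $\widehat{\mathbf f}=K(K+\sigma^2I)^{-1}y$. For every function $f$, with $\mathbf f=(f(x_i))_{i\le N}$,*

$$\mathbb E_f\|\widetilde{\mathbf f}-\mathbf f\|^2\le(1-\gamma)^{-4}\,\mathbb E_f\|\widehat{\mathbf f}-\mathbf f\|^2.$$

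*Proof.* See Appendix C. ∎

**Theorem 3.** *Fix $0<\gamma<1$. For each statement below there are an integer $q$ and a regression problem with $|\mathcal X|>q$ and $d\le\gamma q$ for which it holds.*

*(a) Let $M\ge1$ and $c<\kappa_M$ be given. The $M$ agents observe the same inputs, and for every set $U$ of $q$ points some linear functional $s$ of $f(U)$ has $V(s)\ge C(s)>c\,\widetilde C(s)$.*

*(b) For every set $U$ of $q$ points, some partition and some linear functional $s$ of $f(U)$ have $V(s)>(1+\varepsilon^2/25)\,C(s)$.*

*Proof.* See Appendix D. ∎

Theorem 1 is the valid form of Tresp's claim. For example, with $q\ge5d$ the BCM has at most $6.25\%$ more squared error than the centralized posterior. Its error is also at most $1.25$ times its reported variance. Both statements hold however many agents take part. By Theorem 2(b), the same budget gives PITC and FITC every in-sample convergence rate of exact GP regression.

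Theorem 3 shows that no choice of queries improves the factor $\kappa_M$, and that the worst-case excess error over all partitions lies between $\varepsilon^2/25$ and $\varepsilon^2$. As $\gamma\uparrow1$, the excess error diverges and $\kappa_M\to M$. Under the condition $q\ge d$ alone, the worst-case overconfidence is therefore exactly $M$, as it is for arbitrary queries.

The proofs of Theorems 1 and 2 use only the bound $R\preceq\varepsilon I$. They apply to any anchors with this property, including those found by faster sampling methods that use logarithmically more points [11].

## V. Examples

The following examples are computed analytically. Unlike Theorem 3, they concern prediction at a single test point.

### A. A fixed partition near the threshold

Let $\mathcal X=\{1,\dots,q\}\times\{0,1\}$, with $f(j,0)=w_j$ and $f(j,1)=w_j+w_j'$. All variables are independent, with $\operatorname{Var}w_j=\varepsilon$ and $\operatorname{Var}w_j'=\varepsilon^2$. Observe each $(j,0)$ a total of $\ell$ times with $\sigma^2=\ell$, and give each observation to its own agent. Then $d=\gamma q$.

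Any $q-1$ anchors miss both points of some index $j$. Take the test point $(j,1)$, and let $\bar y$ be the mean observation at $(j,0)$, so that $\operatorname{Var}\bar y=1+\varepsilon$. The centralized estimate is $\varepsilon\bar y/(1+\varepsilon)$, with error $\varepsilon^2+\varepsilon/(1+\varepsilon)$. By (3), the BCM estimate tends to $\varepsilon(1+\varepsilon)\bar y/(1+2\varepsilon)$ as $\ell\to\infty$. The ratio of errors tends to

$$1+\frac{\varepsilon^5}{(1+2\varepsilon)^2(1+\varepsilon+\varepsilon^2)},$$

which diverges as $\gamma\uparrow1$.

### B. Randomly drawn queries

Let $\mathcal X=\{0,1,2\}$ and $f(0)=0$. Let $f(1),f(2)$ have variance $L$ and correlation $1/2$. Observe points 1 and 2 each $\ell$ times and point 0 a total of $2q\ell$ times, with $\sigma^2=\ell$ and one observation per agent. Then $d\le2$.

Draw $q$ queries independently and uniformly from the $N$ training inputs, and use the first as the test point. If it is 1, then point 2 is not queried with probability at least $1/2$. In that case the BCM estimate tends to $(\bar y_1+\bar y_2/2)/(5/4+1/L)$ as $\ell\to\infty$. The residual $f(2)-f(1)/2$ contributes $(3L/16)/(5/4+1/L)^2$ to its error, while the centralized error is at most 1.

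Point 2 is symmetric, and both errors vanish at point 0. The ratio of expected test errors is thus unbounded in $L$, however large $q/d$ is.

### C. Brownian motion with identical agents

The need for order $d$ queries also arises with a standard kernel.

**Theorem 4.** *Let $k(x,x')=\min(x,x')$ on $[0,1]$ and $\sigma^2=1$. Let each of $M$ agents observe the grid $\{1/n,\dots,1\}$ once, and let $q\le n/48$. For every set $Z$ of at most $q-1$ points, at least half of the grid points $x$ satisfy, with $U=Z\cup\{x\}$,*

$$V(f(x))\ge10^{-5}\min\{d/q,\sqrt M\}\;C(f(x)).$$

*Proof.* See Appendix E. ∎

Here $d\le n$. Together with Theorem 1, this shows that as $M\to\infty$, order $d$ queries are necessary and sufficient for a bounded loss of accuracy.

## VI. Conclusions

The BCM corrects the shared prior only on the queried values, and the remainder is counted up to $M$ times. Well-chosen queries control this remainder as soon as their number exceeds the degrees of freedom by a fixed proportion, and no uniform guarantee holds without such a margin. We obtained the worst-case overconfidence exactly and the worst-case excess error up to a factor of 25.

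The exact constant for the excess error remains open, as does its order when the anchors may depend on the partition. Our selection rule also uses the whole kernel matrix, so it saves communication rather than preprocessing time.

## Appendix A. Selection of the anchors

**Lemma 1.** *If $q>d$ is an integer, some set of at most $q-1$ training inputs has residual $R\preceq\frac{d}{q-d}I$.*

*Proof.* The case $d=0$ is trivial. Adding $x_i$ to the anchors replaces $R$ by $R'=R-Re_ie_i^\top R/R_{ii}$. We maintain a number $b$ such that

$$I-bR\succ0,\qquad\Phi_b(R):=\operatorname{tr}R(I-bR)^{-1}\le d.\tag{9}$$

This holds initially with $R=K/\sigma^2$ and $b=-1$. If $r_j$ are the nonzero eigenvalues of $R$, then $\Phi_b(R)=\sum_j(1/r_j-b)^{-1}$ is a sum of positive terms. Hence

$$1/r_j\ge b+1/d,\tag{10}$$

with strict inequality if $R$ has rank at least two. If the rank is at most one, at most one further anchor makes $R=0$, and we stop.

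Otherwise put $b'=b+1/d$. By (10), $I-b'R\succ0$, so $T=R(I-b'R)^{-1}\succeq0$. Its nonzero eigenvalues $t_j$ satisfy $\sum_jt_j/(1+t_j/d)=\Phi_b(R)\le d$. By Cauchy–Schwarz,

$$(\operatorname{tr}T)^2\le d\sum_jt_j(1+t_j/d)=d\operatorname{tr}T+\operatorname{tr}T^2.\tag{11}$$

Among the indices with $T_{ii}>0$, choose $i$ maximizing $(T^2)_{ii}/T_{ii}$. The maximum is at least $\operatorname{tr}T^2/\operatorname{tr}T$.

Write $R=FF^\top$, $H=I-b'F^\top F\succ0$ and $\phi=F^\top e_i$. Then $T=FH^{-1}F^\top$ and $R'=FPF^\top$, where $P$ projects onto $\phi^\perp$. On that subspace $PHP$ is positive definite, with inverse

$$H^{-1}-\frac{H^{-1}\phi\phi^\top H^{-1}}{\phi^\top H^{-1}\phi}.$$

It follows that $I-b'R'\succ0$ and $R'(I-b'R')^{-1}=T-Te_ie_i^\top T/T_{ii}$. By (11),

$$\Phi_{b'}(R')\le\operatorname{tr}T-\operatorname{tr}T^2/\operatorname{tr}T\le d.$$

Thus (9) is preserved. After $q-1$ steps, $b=-1+(q-1)/d$, and (10) gives $1/r_j\ge q/d-1$. ∎

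## Appendix B. Proof of Theorem 1

Take $Z$ from Lemma 1. Further conditioning reduces a Gaussian covariance, so $0\preceq R\preceq\varepsilon I$ for every $U\supseteq Z$.

Split a vector into its blocks, $v=\sum_mv_m$. Then

$$v^\top Rv=\Big\|\sum_mR^{1/2}v_m\Big\|^2\le M\,v^\top Bv,$$

so $R\preceq MB$. The same argument for $\varepsilon I-R$ gives $B\preceq\varepsilon_MI+R/M$. Since $(1+r)/(1+r/M)$ is nondecreasing in $r$,

$$S\preceq\kappa_M(I+R/M)\preceq\kappa_MD,\qquad D\preceq(1+\varepsilon_M)S.\tag{12}$$

Substituting (12) into (2)–(4) proves (7). For arbitrary queries we still have $S\preceq MD$, and hence $V\preceq M\widetilde C$.

Now define

$$X=\begin{pmatrix}I\\D^{-1/2}A\end{pmatrix}\widetilde C^{1/2},\qquad\Omega=\begin{pmatrix}I&0\\0&D^{-1/2}SD^{-1/2}\end{pmatrix}.$$

By (2)–(4),

$$X^\top X=I,\qquad X^\top\Omega X=\widetilde C^{-1/2}V\widetilde C^{-1/2},\qquad Y:=X^\top\Omega^{-1}X=\widetilde C^{1/2}C^{-1}\widetilde C^{1/2}.$$

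Put $\rho=1+\varepsilon_M\ge\kappa_M$ and $\mu=(\rho+1/\rho)/2$. By (12), the spectrum of $\Omega$ lies in $[1/\rho,\rho]$, so $\Omega+\Omega^{-1}\preceq2\mu I$. Therefore

$$X^\top\Omega X\preceq2\mu I-Y\preceq\mu^2Y^{-1}.$$

This says $V\preceq\mu^2C$. Since $\mu^2=1+(\rho-1/\rho)^2/4\le1+\varepsilon_M^2$, we obtain (6).

The difference between the two posterior means has covariance $V-C$. With $r=\dim\theta\le|U|$, the expected divergence therefore equals

$$\tfrac12\big(\operatorname{tr}X^\top\Omega X-r+\log\det Y\big).$$

Using $\log\det Y\le\operatorname{tr}Y-r$, this is at most $r(\mu-1)\le r\varepsilon_M^2/2$, which proves (8). ∎

## Appendix C. Proof of Theorem 2

*(a)* Write $k_x=k(x,\cdot)$. A linear estimator $c^\top y$ of $f(x)$ has worst-case risk

$$\Big\|k_x-\sum_ic_ik_{x_i}\Big\|_{\mathcal H}^2+\sigma^2\|c\|^2$$

on the unit ball. This is also its mean squared error under the GP prior. By (6), the worst-case risk of the BCM is at most $(1+\varepsilon^2)v$, where $v=C(f(x))$.

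We show that the minimax risk is at least $4v/5$, by Donoho's reduction to a one-dimensional subfamily [18]. Let $c$ be the centralized weights and $g=k_x-\sum_ic_ik_{x_i}$. Then $g(x_i)=\sigma^2c_i$ and $g(x)=v=\|g\|_{\mathcal H}^2+\sigma^2\|c\|^2$. If $g=0$, then $v=0$ and there is nothing to prove.

Otherwise consider $f=\zeta g/\|g\|_{\mathcal H}$ with $|\zeta|\le1$. The data reduce to one observation $\mathcal N(\zeta\tau,1)$, where $\tau=\sigma\|c\|/\|g\|_{\mathcal H}$. For this bounded normal mean problem, the minimax squared error for $\zeta$ is at least $\frac45(1+\tau^2)^{-1}$ [19]. Multiplying by $v^2/\|g\|_{\mathcal H}^2$ gives $4v/5$.

*(b)* Rescale so that $\sigma=1$, and put $Q=AA^\top$. The two smoothing matrices are $\widetilde H=Q(Q+D)^{-1}$ and $H=K(K+I)^{-1}$. Since $K+I=Q+D+R-B$,

$$I-\widetilde H=D\big[I+(Q+D)^{-1}(R-B)\big](I-H).$$

We have $\|D\|\le1+\varepsilon$, $Q+D\succeq I$ and $\|R-B\|\le\varepsilon$. The squared bias thus grows by a factor of at most $(1+\varepsilon)^4$.

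For the variance, write $\widetilde H=D^{1/2}Q'(Q'+I)^{-1}D^{-1/2}$ with $Q'=D^{-1/2}QD^{-1/2}$. The ordered eigenvalues of $Q'$ are at most those of $K$. Hence $\|\widetilde H\|_F^2\le(1+\varepsilon)\|H\|_F^2$. Adding the two terms and using $1+\varepsilon=(1-\gamma)^{-1}$ completes the proof. ∎

## Appendix D. Proof of Theorem 3

### A. Overconfidence

Fix $\eta>0$ and let $q\to\infty$, with

$$n=q^2,\qquad r=\lfloor\gamma^2q\rfloor,\qquad\delta=\gamma(1-\gamma)q/n.$$

We first find an $n\times r$ matrix $\Gamma$ such that $\|\Gamma^\top\Gamma/n-I\|=o(1)$ and, for every set $U$ of $q$ rows,

$$0<\lambda_{\min}(\Gamma_U^\top\Gamma_U)\le q(1-\gamma+\eta)^2.\tag{13}$$

Give $\Gamma$ independent standard normal entries. Its singular values lie in $\sqrt n\pm(\sqrt r+u)$ with probability at least $1-2e^{-u^2/2}$ [20]. Taking $u=\sqrt q$ gives the first property. The left inequality in (13) holds almost surely.

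For the right inequality, fix $U$ and let $s_1,\dots,s_r$ be the singular values of $\Gamma_U/\sqrt q$. Put

$$F=\frac1r\sum_j(1-\gamma+\eta-s_j)_+.$$

By the Marchenko–Pastur theorem [21], the empirical law of the $s_j$ converges to a law with support $[1-\gamma,1+\gamma]$. Hence $\mathbb EF$ has a positive limit.

Singular values are 1-Lipschitz from the Frobenius norm to the Euclidean norm, so $F$ is $(rq)^{-1/2}$-Lipschitz in $\Gamma_U$. Gaussian concentration gives $\Pr(F=0)\le\exp(-rq(\mathbb EF)^2/2)$, whose exponent is of order $q^2$. There are at most $e^{2q\log q}$ sets $U$, so a union bound proves (13). Fix such a $\Gamma$.

Let $\mathcal X=\{1,\dots,n\}$, with prior covariance $L\Gamma\Gamma^\top+\delta I$. Each agent observes every point once, with $\sigma^2=M$. Then (5) applies and $d\le r+n\delta\le\gamma q$.

Fix $U$ with complement $T$. Let $\lambda$ be the least eigenvalue of $G=\Gamma_U^\top\Gamma_U$, with unit eigenvector $v$, and put $h=\Gamma v$. Consider the vector $\theta$ corresponding to $f(U)=\Gamma_Uv$. It satisfies $\|\theta\|^2\le1/L$. As $L\to\infty$, Gaussian conditioning gives $A_0\theta\to h$ and $R_0\to R_\infty$, where $R_\infty$ vanishes on $U$ and equals

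$$\delta I+\delta\,\Gamma_TG^{-1}\Gamma_T^\top\quad\text{on }T.$$

By (5),

$$\frac{\theta^\top\widetilde C^{-1}\theta}{\theta^\top C^{-1}\theta}\longrightarrow\frac{h^\top(I+R_\infty/M)^{-1}h}{h^\top(I+R_\infty)^{-1}h}.\tag{14}$$

Put $t=n\delta/\lambda$. By (13), $t\ge t_0:=\gamma(1-\gamma)/(1-\gamma+\eta)^2$. All error terms below are uniform in $U$.

We have $\|h\|^2=(1+o(1))n$ and $\|R_\infty\|\le\delta+(1+o(1))t$. The numerator in (14) is therefore at least $(1-o(1))n/(1+t/M)$.

Also, $\|h_U\|^2=\lambda$ and $R_\infty\succeq(\delta/\lambda)h_Th_T^\top$ on $T$. The denominator is therefore at most

$$\lambda+\frac{\|h_T\|^2}{1+\delta\|h_T\|^2/\lambda}\le\frac{n\delta}{t}+\frac{(1+o(1))n}{1+t}=\frac{(1+o(1))n}{1+t}.$$

Thus the limit in (14) is at least $(1-o(1))(1+t_0)/(1+t_0/M)$. As $\eta\to0$ we have $t_0\to\varepsilon$, and the last fraction tends to $\kappa_M$.

Choose $\eta$ small, then $q$ large, then $L$ large enough for all the finitely many sets $U$. For each of them $\widetilde C^{-1}\not\preceq cC^{-1}$, which is equivalent to $C\not\preceq c\widetilde C$. ∎

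### B. Accuracy

Let $|\mathcal X|=n=q+J$, with prior covariance $aI+b\mathbf 1\mathbf 1^\top$. Observe each point $\ell$ times with $\sigma^2=\ell$, so each mean $\bar y_j$ has unit noise. All query sets of size $q$ are equivalent by symmetry.

Fix $U$ with complement $T$, and put $\mathbf e=\mathbf 1/\sqrt J\in\mathbb R^T$. Given $f(U)$, the vector $f(T)$ has mean $s\mathbf e$ and covariance $a(I-\mathbf e\mathbf e^\top)+t\mathbf e\mathbf e^\top$, where

$$s=\beta\sum_{i\in U}f(i),\qquad\beta=\frac{b\sqrt J}{a+qb},\qquad t=a+\frac{abJ}{a+qb}.$$

Give the data at $U$ to one agent. The component of $f(U)$ orthogonal to $\mathbf 1$ decouples under both fusion rules. That agent's posterior for $s$ has a mean $s_0$ and precision

$$\pi=\frac{1+(a+qb)^{-1}}{q\beta^2}.$$

The centralized precision is $1/C(s)=\pi+1/(1+t)$.

The remaining agents are of two types. An agent may hold all the data on a fraction $p$ of $T$, in which case these points receive weight $w_j=1/(1+a+(t-a)p)$. Alternatively, the $\ell$ observations at $j$ may go to separate agents, in which case $w_j=1/(1+(a+(t-a)/J)/\ell)$.

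Let $\bar w$ and $\nu$ be the mean and variance of these weights over $T$. The BCM estimate is $(\pi s_0+\sum_{j\in T}w_j\bar y_j/\sqrt J)/(\pi+\bar w)$, so

$$V(s)=\frac{\pi+(1+t)\bar w^2+(1+a)\nu}{(\pi+\bar w)^2}.$$

Cauchy–Schwarz gives $(\pi+(1+t)\bar w^2)(\pi+1/(1+t))\ge(\pi+\bar w)^2$. Consequently

$$\frac{V(s)}{C(s)}-1\ge\Big(\pi+\frac1{1+t}\Big)\frac{(1+a)\nu}{(\pi+\bar w)^2}.\tag{15}$$

*Case $\varepsilon\le1/4$.* Take $\ell=1$ and $a=(\gamma q-1)/n$, so that $d\le1+na=\gamma q$. Give three quarters of $T$ to one agent and the other points to separate agents. Let $b\to\infty$, then $J\to\infty$, then $q\to\infty$.

In this limit $\pi,a\to0$ and $t\to\gamma$. The weights tend to $1/(1+3\gamma/4)$ and $1$. Since $\gamma\le1/5$, the right side of (15) tends to

$$\frac{27\gamma^2}{256(1+\gamma)(1+3\gamma/16)^2}\ge\frac{\varepsilon^2}{20}.$$

*Case $\varepsilon>1/4$.* Take $b=-a/n$, so that $t=0$. Choose $a$ with $d=(n-1)a/(1+a)=\gamma q$. On a fraction $p$ of $T$, give each observation to a separate agent. Give each other point of $T$ to a single agent of its own. Let $\ell\to\infty$, then $q\to\infty$, then $J\to\infty$.

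Now $a\to\varepsilon$ and $\pi\to1/\varepsilon$, and the weights tend to $1$ and $1/(1+\varepsilon)$. The right side of (15) tends to

$$\frac{p(1-p)\,\varepsilon^3(1+\varepsilon)^2}{\big((1-p)(1+2\varepsilon)+p(1+\varepsilon)^2\big)^2}.$$

Choose the limiting $p$ so that the two terms in the denominator are equal. The value is then $\varepsilon^3/(4(1+2\varepsilon))\ge\varepsilon^2/24$.

Both limits exceed $\varepsilon^2/25$, so finite parameter values suffice. ∎

## Appendix E. Proof of Theorem 4

Here $N=nM$. Average all observations at $m=\lceil\sqrt{n/M}\rceil$ consecutive grid points containing $x$. The error is at most $(m-1)/n+1/(mM)\le2/\sqrt N$. Hence $C(f(x))\le2/\sqrt N$. Since $d$ is the sum of the posterior variances at the $N$ inputs, $d\le2\sqrt N$.

At most $(q+1)(n/(8q)+1)\le n/2$ grid points lie within distance $1/(16q)$ of $Z\cup\{0,1\}$. Let $x=i_0/n$ be any other grid point, and put $L=\lfloor\min\{n/(16q),\sqrt n\}\rfloor$.

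The BCM estimate is $\sum_ic_i\bar y_i$, where $\bar y$ is the average over agents. Let $K_0=A_0A_0^\top+R_0$ be the kernel matrix of the grid. By (3), $(I+R_0)c$ lies in the range of $A_0$, and so does $(I+K_0)c$. Vectors in that range are affine between consecutive queries. The second difference of $K_0c$ at $i$ is $-c_i/n$. Therefore

$$c_{i+1}-2c_i+c_{i-1}=c_i/n\qquad(0<|i-i_0|<L).$$

On each of $[i_0-L,i_0]$ and $[i_0,i_0+L]$, the sequence $c$ is thus a combination of $e^{\pm\omega i}$, where $2(\cosh\omega-1)=1/n$. In particular, $\omega L\le1$.

Put $W_j=\sum_{i\ge j}c_i$. For $0\le j\le L$, define $g_j^+=W_{i_0+j}$ and $g_j^-=1-W_{i_0-j}$. Expanding the error in independent Brownian increments gives

$$V(f(x))\ge\frac1n\sum_{j=1}^n(\mathbf 1_{j\le i_0}-W_j)^2\ge\frac1n\sum_{j=1}^L\big((g_j^+)^2+(g_j^-)^2\big).$$

Since $g_0^++g_0^-=1$, one of the two sequences, say $g$, has $|g_0|\ge1/2$. It is a combination of $1$ and $e^{\pm\omega j}$, so for $1\le j\le L/3$,

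$$g_0=(1+2\cosh\omega j)(g_j-g_{2j})+g_{3j}.$$

As $\omega j\le1/3$, Cauchy–Schwarz gives $g_0^2\le21(g_j^2+g_{2j}^2+g_{3j}^2)$. Summing over $j$ yields $V(f(x))\ge\lfloor L/3\rfloor/(252n)$.

Finally, $q\le n/48$ implies $\lfloor L/3\rfloor\ge(n/96)\min\{1/q,n^{-1/2}\}$. Dividing by $C(f(x))\le2/\sqrt N$ and using $\sqrt N\ge d/2$ proves the claim, because $4\cdot96\cdot252<10^5$. ∎
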